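# A Short Proof for Exact Mean Computation under Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean under dynamic time warping minimizes the weighted sum of squared distances to $k$ given time series. Brill, Fluschnik, Froese, Jain, Niedermeier, and Schultz proved that $O(n^{2k+1}2^kk)$ arithmetic operations suffice to compute one, where $n$ is the maximum input length. Their proof starts from a separate existence theorem and transforms a mean into a normal form. We give a short, self-contained proof that needs neither step. It consists of one identity for the distance between two series and a telescoping sum. The same argument shows that a mean exists and lowers the bound to $O(kn^{2k})$.

## 1 Introduction

Dynamic time warping (dtw) compares time series while allowing their time axes to stretch. Clustering and classification under this distance often require a single series that represents a whole sample [8, 9]. For series $x^{(1)},\dots,x^{(k)}$ with weights $w_1,\dots,w_k\ge 0$, the usual representative is a *mean*, that is, a series $z$ of arbitrary length minimizing the Fréchet function

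$$F_w(z):=\sum_{j=1}^k w_j\operatorname{dtw}(z,x^{(j)})^2 .$$

Finding one is the Weighted DTW-Mean problem.

Let $n$ be the maximum input length. The problem is NP-hard, and the Exponential Time Hypothesis excludes a running time of $\rho(k)\,n^{o(k)}$ for every computable $\rho$ [4]. On the algorithmic side, the main theorem of Brill et al. [2, Theorem 2] states that $O(n^{2k+1}2^kk)$ arithmetic operations suffice.

**Our Contributions.** After reviewing the known proof (Section 3), we prove this theorem directly from the definitions, with the smaller bound $O(kn^{2k})$ (Section 4). The idea is to remember of a warping path only where it leaves each row. The $k$ paths then become a single monotone chain in a $k$-dimensional grid, and a cheapest chain yields a mean. An optional further observation gives the bound $O(k^2n^{2k-1})$. For two series, this is $O(n^3)$ in place of $O(n^5)$.

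## 2 Preliminaries

We write $[r]:=\{1,\dots,r\}$. A *time series* is a nonempty finite sequence of rational numbers. For vectors, $a\le b$ is meant coordinatewise, and $a<b$ means $a\le b$ and $a\ne b$.

**Definition 1.** A *warping path* of order $m\times r$ is a sequence of pairs that leads from $(1,1)$ to $(m,r)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The pair $(i,u)$ lies in *row* $i$ and *column* $u$. For series $z$ and $x$ of lengths $m$ and $r$, the *cost* of the path is the sum of $(z_i-x_u)^2$ over its pairs $(i,u)$. The distance $\operatorname{dtw}(z,x)$ is the square root of the minimum cost.

We study the problem exactly as posed in [2].

> **Weighted DTW-Mean**
>
> **Input:** Time series $x^{(1)},\dots,x^{(k)}$ of lengths $n_1,\dots,n_k$ and rational weights $w_1,\dots,w_k\ge0$.
>
> **Task:** Find a time series $z$, of any length, for which $F_w(z)$ is minimum.

If all weights vanish, then every series is a mean. We therefore assume that some weight is positive.

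## 3 Earlier Proofs in the Literature

This section serves only for comparison and attribution. Section 4 relies on none of the cited results.

### 3.1 The Known Argument

The proof of Brill et al. [2] has three stages.

1. **Existence.** A mean exists by a theorem of Jain and Schultz [6]. This rests on their Reduction Theorem, which shortens overly long candidates and is proved, in a more general setting, through a theory of warping graphs.
2. **Normal form.** A mean and its $k$ optimal warping paths are modified repeatedly until no element is *redundant*, a condition that involves all $k$ paths at once [2, Lemma 4]. One of the two cases appeals to the proof of the Reduction Theorem.
3. **Recurrence.** The normal form justifies a recurrence over prefixes of the inputs. An outer minimum selects the intervals aligned with the last mean element. An inner minimum, over up to $2^k$ choices, decides which of them overlap the preceding intervals.

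Later work on exact computation quotes this result and turns to integer programming [5] or to means of bounded length [3]. We know of no other proof of it.

Our proof dispenses with the first two stages and with the inner minimum. We bound $F_w(z)$ from below for *every* series $z$ and construct a series that attains the bound. Thus no minimizer has to be assumed or modified.

### 3.2 Ideas We Reuse

From [2] we keep the table indexed by $k$ prefix lengths. Grouping the cost by elements of $z$ and choosing each element as an average is standard [2, 3, 8, 9]. Lemma 1 below discards unnecessary pairs from a warping path, as do the compact warping graphs of [6] and the first case of [2, Lemma 4]. Our use of this is to make the remaining pairs a function of the row ends alone. The resulting recurrence has the shape of Bellman's segmentation recurrence [1], and we verify it by the usual potential argument for shortest paths. Proposition 1 uses the fact that splitting a segment cannot increase its cost, which is familiar from changepoint detection [7].

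## 4 A Simpler Exact Algorithm Solving DTW-Mean

We first express the dtw-distance through cut points in one of the two series. Each element of $z$ is aligned with the positions between two consecutive cuts. If there are none, then it reuses the last position.

**Definition 2.** For integers $0\le s\le t$ with $t\ge1$, the *block* from $s$ to $t$ is

$$B(s,t):=\begin{cases}\{s+1,\dots,t\},& s<t,\\ \{t\},& s=t.\end{cases}$$

**Lemma 1.** *For all time series $z=(z_1,\dots,z_m)$ and $x=(x_1,\dots,x_r)$,*

$$\operatorname{dtw}(z,x)^2=\min_{0=t_0<t_1\le\dots\le t_m=r}\ \sum_{i=1}^m\ \sum_{u\in B(t_{i-1},t_i)}(z_i-x_u)^2 .$$

*Proof.* "$\le$": Given $t_0,\dots,t_m$, list the pairs $(i,u)$ with $u\in B(t_{i-1},t_i)$ in lexicographic order. The list runs from $(1,1)$ to $(m,r)$ and takes steps $(0,1)$ within each row. For $i\ge2$, row $i-1$ ends in column $t_{i-1}$, and row $i$ starts in column $t_{i-1}$ or $t_{i-1}+1$. So the list is a warping path, and the double sum is its cost.

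"$\ge$": In each row $i$, a cheapest warping path visits a nonempty interval of columns. Let $t_i$ be the last of them, and set $t_0:=0$. Then $0<t_1\le\dots\le t_m=r$. The interval in row $i$ starts no later than column $t_{i-1}+1$ and ends at $t_i$, so it contains $B(t_{i-1},t_i)$. Since squares are nonnegative, the cost of the path is at least the double sum. ∎

The main theorem follows by applying this identity to all $k$ inputs.

**Theorem 1.** *Every instance of Weighted DTW-Mean with $k$ series of length at most $n$ has a mean, and one can be computed with $O(kn^{2k})$ arithmetic operations. In particular, $O(n^{2k+1}2^kk)$ operations suffice.*

*Proof.* Let $V:=[n_1]\times\dots\times[n_k]$, let $V_0:=V\cup\{\mathbf 0\}$, and let $N:=(n_1,\dots,n_k)$. A *chain* with $m$ steps is a sequence $\mathbf 0=a^0\le a^1\le\dots\le a^m=N$ with $a^1,\dots,a^m\in V$. For $a\in V_0$ and $b\in V$ with $a\le b$, define

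$$f_{a,b}(\mu):=\sum_{j=1}^k w_j\sum_{u\in B(a_j,b_j)}\bigl(\mu-x^{(j)}_u\bigr)^2\ \ge 0 .$$

Read coordinatewise, a chain is an independent choice of cut points, as in Lemma 1, for each of the $k$ inputs. Since the weights are nonnegative, every series $z$ of length $m$ therefore satisfies

$$F_w(z)=\min_{\text{chains }a^0,\dots,a^m}\ \sum_{i=1}^m f_{a^{i-1},a^i}(z_i).\tag{1}$$

Write $f_{a,b}(\mu)=\alpha\mu^2-2\beta\mu+\gamma$. Blocks are nonempty and some weight is positive, so $\alpha>0$. Hence $f_{a,b}$ attains its minimum $c(a,b):=\gamma-\beta^2/\alpha$ at the rational number $\mu(a,b):=\beta/\alpha$. In lexicographic order of $b\in V$, compute

$$D[b]:=\min_{a\in V_0,\ a<b}\bigl(D[a]+c(a,b)\bigr),\qquad\text{starting from } D[\mathbf 0]:=0.\tag{2}$$

*No series has value below $D[N]$.* For all $a\in V_0$ and $b\in V$ with $a\le b$, and for all $\mu$, we have

$$f_{a,b}(\mu)\ \ge\ D[b]-D[a].$$

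For $a<b$ this follows from (2), and for $a=b$ the right-hand side is zero. Along any chain, the right-hand sides add up to $D[N]$. Thus (1) gives $F_w(z)\ge D[N]$ for every $z$, whatever its length.

*Some series attains $D[N]$.* Follow minimizers in (2) from $N$ back to $\mathbf 0$. This gives a chain $a^0<\dots<a^m$ with $\sum_i c(a^{i-1},a^i)=D[N]$. Set $z^*_i:=\mu(a^{i-1},a^i)$ for $i\in[m]$. Then (1) gives $F_w(z^*)\le D[N]$, so $z^*$ is a mean.

*Running time.* Compute the prefix sums of the elements of each input, and of their squares, with $O(kn)$ operations. Since blocks are intervals, the coefficients $\alpha,\beta,\gamma$ for a pair $(a,b)$ then take $O(k)$ operations. Recurrence (2) inspects at most $|V|^2\le n^{2k}$ pairs, and tracing back takes no longer. ∎

Algorithm 1 summarizes the procedure.

```text
Algorithm 1: A mean from a cheapest chain

D[0] := 0
for each b in V, in lexicographic order:
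    P[b] := a point a < b of V_0 minimizing D[a] + c(a,b)
    D[b] := D[P[b]] + c(P[b],b)
z := ();  b := N
while b ≠ 0:
    prepend μ(P[b],b) to z;  b := P[b]
return (z, D[N])
```

**Example 1.** Take $x^{(1)}=(1,4,2,3)$ and $x^{(2)}=(4,2,4,5)$ from [2, Example 1], with unit weights. The mean $(2.5,4,2,4)$ given there arises from the following chain of cost $6.5$. Its second step reuses the first element of $x^{(2)}$.

| Step $a\to b$ | Values from $x^{(1)}$ | Values from $x^{(2)}$ | $\mu(a,b)$ | $c(a,b)$ |
|---|---|---|---|---|
| $(0,0)\to(1,1)$ | 1 | 4 | 2.5 | 4.5 |
| $(1,1)\to(2,1)$ | 4 | 4 | 4 | 0 |
| $(2,1)\to(3,2)$ | 2 | 2 | 2 | 0 |
| $(3,2)\to(4,4)$ | 3 | 4, 5 | 4 | 2 |

The form of (2) also shows that many of its terms can be skipped.

**Proposition 1.** *A mean can be computed with $O(k^2n^{2k-1})$ arithmetic operations.*

*Proof.* Fix $b\in V$, and choose a minimizer $a$ in (2) with maximum coordinate sum. Suppose that $b_j-a_j\ge2$ for all $j$, and let $a':=a+(1,\dots,1)\in V$. Each block $B(a_j,b_j)$ is then the disjoint union of $B(a_j,a'_j)$ and $B(a'_j,b_j)$. Hence $f_{a,b}=f_{a,a'}+f_{a',b}$, and

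$$D[a]+c(a,b)\ \ge\ D[a]+c(a,a')+c(a',b)\ \ge\ D[a']+c(a',b).$$

So $a'$ is also a minimizer, contrary to the choice of $a$. It therefore suffices to inspect the points $a<b$ with $a_j\in\{b_j-1,b_j\}$ for some $j$. Trying each $j$ in turn lists $O(kn^{k-1})$ candidates for each of the at most $n^k$ points $b$. Each candidate takes $O(k)$ operations. ∎

The proof of Theorem 1 has three further consequences.

- **Length.** Coordinate sums increase strictly along the computed chain, so $z^*$ has length at most $\sum_j n_j-k+1$. For inputs of length at least two, Jain and Schultz [6] obtain the sharper bound $\sum_j n_j-2(k-1)$.
- **Prescribed length.** By (1), an optimal series of length exactly $q$ comes from a chain with $q$ steps that minimizes $\sum_i c(a^{i-1},a^i)$. Adding a step counter to (2) and allowing $a=b$ finds one with $O(qkn^{2k})$ operations.
- **Multivariate series.** For elements in $\mathbb Q^d$ with squared Euclidean costs, $f_{a,b}$ is minimized separately in each coordinate. The argument is otherwise unchanged, and the operation count is multiplied by $d$.

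## 5 Conclusion

Once warping paths are described by their row ends, the existence of a mean and its exact computation both follow from a single shortest-path recurrence. The hardness result of [4] makes an exponent sublinear in $k$ unlikely, but it leaves the leading constant open. Can Weighted DTW-Mean be solved with $\rho(k)\,n^{k+O(1)}$ operations? A first test is whether a mean of two series can be found in nearly quadratic time.
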